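# Positive Convolutions for Fourier–Bessel Series on the Interval and the Disc

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mercer kernels built from the Fourier–Bessel transform are translates of one function under a positive translation. We ask whether kernels built from Fourier–Bessel series have the same structure. After division by the first eigenfunction, a positive convolution exists for every order $\alpha>-1/2$, but its unit moves from the endpoint $0$ to the endpoint $1$ when $\alpha$ falls below $1/2$. The boundary unit leads to the main result: the Dirichlet eigenfunctions of the disc, of all angular frequencies together, satisfy one product formula with an elementary positive kernel. No other smooth bounded Euclidean domain of dimension at least two has a positive convolution of this kind. As applications, we characterize the nonnegative Fourier–Bessel kernels and the RKHS moduli of smoothness that come from positive semigroups.

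**Keywords:** Fourier–Bessel series; product formula; generalized translation; Mercer kernel; modulus of smoothness; Dirichlet Laplacian; hypergroup

## 1. Introduction

The error of kernel regularized regression depends on how well a reproducing kernel Hilbert space (RKHS) approximates a given function. Tian, Sheng and Wang [1] estimated this approximation for two families of spaces built from Bessel functions.

Let $\alpha>-\frac12$, let $j_\alpha(x)=2^\alpha\Gamma(\alpha+1)x^{-\alpha}J_\alpha(x)$, and let $\lambda_1<\lambda_2<\cdots$ be the positive zeros of $J_\alpha$. Write $u_n$ for the function $j_\alpha(\lambda_n\cdot)$ normalized in $L^2_\alpha=L^2([0,1],x^{2\alpha+1}dx)$. The first family has the kernels

$$K^{(\alpha)}(x,y)=\sum_{n\ge1}h_nu_n(x)u_n(y),\qquad h_n>0,\quad h_n\to0, \tag{1}$$

and the norms $\|g\|_K^2=\sum|\langle g,u_n\rangle|^2/h_n$. Define a semigroup by $T_K(t)u_n=e^{-t/\sqrt{h_n}}u_n$. Theorem 1 of [1] is the Jackson inequality

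$$I(f,\gamma):=\inf_{\|g\|_K\le\gamma}\|f-g\|_{L^2_\alpha}\le C\,\|T_K(t)f-f\|_{L^2_\alpha},\qquad t=\|f\|_{L^2_\alpha}/\gamma. \tag{2}$$

The second family lives on the half-line. Its kernels are $T_x\phi(y)$, where

$$T_x\phi(y)=\frac{\Gamma(\alpha+1)}{\sqrt\pi\,\Gamma(\alpha+\frac12)}\int_0^\pi\phi\Big(\sqrt{x^2+y^2-2xy\cos\theta}\Big)\sin^{2\alpha}\theta\,d\theta. \tag{3}$$

For two spaces of this family, the modulus of smoothness is the error of a positive convolution operator [1, (43), (48)]. The operator (3) is also applied to series in [1, Lemma 1]. There, however, it needs values on $[0,2]$, so it is not an average over the interval of orthogonality. This suggests a question.

*Is there a positive translation on the interval itself that produces the kernels (1), and where is its unit?*

The model for such results is Gasper's theorem on Jacobi series [2]. Markett [3] found product formulas for Fourier–Bessel series of half-integer order and proved positivity for $\alpha=\frac32$. Connett and Schwartz [4] include Fourier–Bessel series among their examples of hypergroups on an interval. Sufficient conditions for Sturm–Liouville systems are given by Connett, Markett and Schwartz [5] and by the Achour–Trimèche theorem; see Bakry and Huet [6].

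Much less is known for Laplacians in several variables. Sousa, Guerra and Yakubovich [7] point out that the one-dimensional method then leads to an ill-posed ultrahyperbolic problem. On cone-like surfaces they obtain a separate convolution for each angular frequency. For the Neumann Laplacian on smooth domains they prove nonexistence results [8]. The classical disc hypergroup [9] belongs to the disc polynomials, not to the eigenfunctions of the Laplacian.

We answer the question for all $\alpha>-\frac12$ in Theorem 1. The range $\alpha\ge\frac12$ continues [3–5], and for it we claim only a short proof valid for all real orders. For $\alpha<\frac12$ the unit must be the Dirichlet endpoint. Since $\alpha=0$ describes radial functions on the disc, this suggests a convolution on the whole disc with its unit on the circle. Theorem 2 constructs it explicitly, and Theorem 3 shows that it characterizes the disc. To our knowledge, the case $\alpha<\frac12$ and Theorems 2 and 3 are new.

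Section 2 contains the definitions and two lemmas. Sections 3 and 4 state the results for the interval and the disc. All proofs are in Section 5, and comments are in Section 6. Appendix A collects the standard consequences of a positive product formula.

## 2. Preliminaries

We treat two settings together.

- **(S)** $X=[0,1]$, $d\rho=x^{2\alpha+1}dx$, and $u_n$ is as above.
- **(D)** $X=\overline\Omega$, where $\Omega\subset\mathbb R^d$ is a bounded connected domain with $C^\infty$ boundary, and $\rho$ is Lebesgue measure. The $u_n$ form an orthonormal basis of complex-valued Dirichlet eigenfunctions, $-\Delta u_n=\lambda_n^2u_n$, with $u_1>0$ in $\Omega$.

The function $u_1$ vanishes to exactly first order on the Dirichlet boundary. Hence the quotients $\varphi_n=u_n/u_1$ are smooth on $X$. They form an orthonormal basis of $L^2(\mu)$, where $d\mu=u_1^2\,d\rho$. In setting (S) this system is studied in [10]. The span $\mathcal P$ of the $\varphi_n$ contains the constants and is closed under complex conjugation.

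**Definition 1.** The basis $\{u_n\}$ has a *positive convolution with unit* $x_*\in X$ if $\varphi_n(x_*)\ne0$ for all $n$, and the functions $\chi_n=\varphi_n/\varphi_n(x_*)$ satisfy

$$\chi_n(x)\chi_n(y)=\int_X\chi_n\,d\nu_{x,y},\qquad x,y\in X, \tag{4}$$

with probability measures $\nu_{x,y}$ that do not depend on $n$.

This is the hypergroup property of [6] for the basis $\{\varphi_n\}$. When it holds, we define translation by a point $x$ and convolution with a measure $\sigma$ by

$$\tau_xF(y)=\int F\,d\nu_{x,y},\qquad \tau_\sigma F=\int\tau_xF\,d\sigma(x).$$

A sequence $(c_n)$ is a *positive multiplier* if the map $\varphi_n\mapsto c_n\varphi_n$ preserves nonnegativity on $\mathcal P$. Positive multipliers form a convex cone that is closed under products and termwise limits.

In setting (S), the functions $v_n=x^{\alpha+1/2}u_n=\sqrt{2x}\,J_\alpha(\lambda_nx)/|J_\alpha'(\lambda_n)|$ vanish at both endpoints and satisfy

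$$v_n''=(q-\lambda_n^2)v_n,\qquad q(x)=(\alpha^2-\tfrac14)x^{-2}. \tag{5}$$

The usual asymptotics of $J_\alpha$ give $\lambda_n\asymp n$ and

$$\varphi_n(0)\asymp n^{\alpha+1/2},\qquad |\varphi_n(1)|=\lambda_n/\lambda_1,\qquad \varphi_n(x)=O(1)\ \text{ for fixed }0<x<1. \tag{6}$$

**Lemma 1.**

(i) *In both settings, $\mathcal P$ is dense in $C(X)$.*

(ii) *In setting (D), let $\mathcal S$ consist of the sums $\sum c_n\varphi_n$ with $\sum\lambda_n^k|c_n|^2<\infty$ for every $k$. These sums converge in $C^\infty(X)$. The space $\mathcal S$ contains $C_c^\infty(\Omega)$, and every smooth function on $\partial\Omega$ is the restriction of an element of $\mathcal S$.*

The next lemma is a variant of the hyperbolic maximum principle of Weinberger [11], adapted to a Dirichlet condition at the far endpoint.

**Lemma 2.** *Let $q$ be continuous and strictly decreasing on $(0,1)$. Let $v\in C[0,1]\cap C^2(0,1)$ be positive on $(0,1)$, with $v(0)=v(1)=0$. Let $\Phi$ be real, symmetric and smooth on $[0,1]^2$, and suppose that $W(x,y)=v(x)v(y)\Phi(x,y)$ satisfies*

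$$W_{yy}-W_{xx}=(q(y)-q(x))W\quad\text{in }(0,1)^2. \tag{7}$$

*If $\Phi(\cdot,0)>0$ on $[0,1]$, then $\Phi\ge0$ on $[0,1]^2$.*

## 3. A Positive Convolution on the Interval

**Theorem 1.** *Let $\alpha>-\frac12$. The Fourier–Bessel basis of order $\alpha$ has a positive convolution with unit $x_*$ if and only if*

$$x_*=0\ \text{ and }\ \alpha\ge\tfrac12,\qquad\text{or}\qquad x_*=1\ \text{ and }\ \alpha\le\tfrac12.$$

A finite sum $f=\sum a_nu_n$ is defined on the whole half-line, and (3) gives $T_xf=\sum a_nj_\alpha(\lambda_nx)u_n$. Up to the factor $j_\alpha(\lambda_1x)$, this is the multiplier $(\varphi_n(x)/\varphi_n(0))$. So the operators $T_x$, $0\le x<1$, all preserve nonnegativity on $[0,1]$ exactly when $\alpha\ge\frac12$. For smaller orders the translation used in [1] has to be replaced.

In the two corollaries, $x_*$ is a unit given by Theorem 1.

**Corollary 1.** *Suppose that $\sum h_nn^{\max(2\alpha+1,\,2)}<\infty$, and put $\phi=\sum h_n\varphi_n(x_*)^2\chi_n$. Then*

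$$K^{(\alpha)}(x,y)=u_1(x)u_1(y)\,\tau_x\phi(y). \tag{8}$$

*For $\alpha\ge\frac12$, the kernel is nonnegative on $[0,1]^2$ if and only if $K^{(\alpha)}(\cdot,0)\ge0$. For $\alpha\le\frac12$, it is nonnegative if and only if $\partial_yK^{(\alpha)}(\cdot,1)\le0$.*

**Corollary 2.** *For a positive sequence $h_n\to0$, the following are equivalent.*

(a) *$T_K(t)$ preserves nonnegativity for every $t>0$.*

(b) *There are positive measures $\sigma_t$ such that $T_K(t)(u_1F)=u_1\tau_{\sigma_t}F$ for all $t>0$ and $F\in L^2(\mu)$.*

(c) *There is a finite positive measure $\eta$ on $[0,1]$ such that*

$$\frac1{\sqrt{h_n}}=\frac1{\sqrt{h_1}}+\int_{[0,1]}\frac{1-\chi_n(x)}{(x-x_*)^2}\,d\eta(x),\qquad n\ge1,$$

*where the integrand is extended to $x_*$ by continuity.*

Under these conditions, (2) becomes

$$I(f,\gamma)\le C\|\tau_{\sigma_t}F-F\|_{L^2(\mu)},\qquad F=f/u_1,\quad t=\|f\|_{L^2_\alpha}/\gamma.$$

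This is the series counterpart of [1, (44), (49)].

## 4. A Positive Convolution on the Disc

Let $\mathbb D$ be the open unit disc in $\mathbb C$, with area measure $dA$. For $m\in\mathbb Z$, let $\lambda_{m,n}$ be the $n$-th positive zero of $J_{|m|}$, and put

$$\psi_{m,n}(re^{i\theta})=\frac{J_{|m|}(\lambda_{m,n}r)\,e^{im\theta}}{\lambda_{m,n}J_{|m|+1}(\lambda_{m,n})}.$$

These are the Dirichlet eigenfunctions of the disc, normalized by $\partial_r\psi_{m,n}(1)=-1$. The functions $u_{m,n}=\lambda_{m,n}\psi_{m,n}/\sqrt\pi$ form an orthonormal basis. Below, $xy$ is the product of complex numbers.

**Theorem 2.** *For $x,y\in\mathbb D$, let*

$$D(x,y)=\{z\in\mathbb D:\ 1+|z|^2-|x|^2-|y|^2>2|z-xy|\}.$$

*Then, for all $m\in\mathbb Z$ and $n\ge1$,*

$$\psi_{m,n}(x)\,\psi_{m,n}(y)=\frac1\pi\int_{D(x,y)}\frac{\psi_{m,n}(z)\,dA(z)}{\sqrt{(1+|z|^2-|x|^2-|y|^2)^2-4|z-xy|^2}}. \tag{9}$$

*Consequently, $\{u_{m,n}\}$ has a positive convolution with unit $1$, and $\chi_{m,n}=\psi_{m,n}/\psi_{0,1}$.*

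**Corollary 3.**

(i) *A sequence $(c_{m,n})$ is a positive multiplier if and only if $c_{m,n}=\int\chi_{m,n}\,d\sigma$ for a finite positive measure $\sigma$ on $\overline{\mathbb D}$.*

(ii) *Let $h_{m,n}>0$ and $\sum h_{m,n}\lambda_{m,n}^2<\infty$. The Mercer kernel $K(x,y)=\sum h_{m,n}u_{m,n}(x)\overline{u_{m,n}(y)}$ is nonnegative on $\mathbb D^2$ if and only if, for every $x$, the inward normal derivative of $K(x,\cdot)$ at the single point $1$ is nonnegative.*

The last theorem allows any choice of basis in the multiple eigenspaces and any position of the unit.

**Theorem 3.** *Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded connected domain with $C^\infty$ boundary. Some orthonormal basis of Dirichlet eigenfunctions of $\Omega$ has a positive convolution if and only if $d=2$ and $\Omega$ is a disc. In that case the unit lies on the boundary. After a similarity, and up to order and constant factors, the basis is the one in Theorem 2.*

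## 5. Proofs

**Proof of Lemma 1.** We begin with (ii). For a sum in $\mathcal S$, the series $\sum c_nu_n$ converges in the graph norm of every power of the Dirichlet Laplacian. By elliptic regularity it converges in $C^\infty(X)$. Division by $u_1$ is continuous in $C^\infty(X)$ on functions that vanish on $\partial\Omega$. This proves the first claim.

If $f\in C^\infty(X)$ and $\Delta^kf=0$ on $\partial\Omega$ for all $k\ge0$, then $f/u_1\in\mathcal S$ by Green's formula. In particular $C_c^\infty(\Omega)\subset\mathcal S$.

Use boundary normal coordinates, with $s$ the distance to $\partial\Omega$. For $a\in C^\infty(\partial\Omega)$, the boundary value of $\Delta^k(s^ja)$ is $(2k)!\,a$ if $j=2k$, and zero if $j>2k$. Given $a_1$, we can therefore choose $a_2,a_4,\dots$ successively so that every power of $\Delta$, applied to the formal series $sa_1+s^2a_2+s^4a_4+\cdots$, vanishes at $s=0$. Borel's lemma gives a smooth $f$ with this Taylor series. Then $f/u_1\in\mathcal S$ has boundary values $a_1/\partial_su_1$, which are arbitrary. This proves (ii).

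By (ii), every smooth function on $X$ is an element of $\mathcal S$ plus a function that vanishes on $\partial\Omega$. The latter is a uniform limit of functions in $C_c^\infty(\Omega)$. This proves (i) in setting (D).

In setting (S), let $F$ be smooth and constant near each endpoint. Repeated integration by parts shows that the coefficients of $Fu_1$ decay faster than any power of $n$. The norms $\|\varphi_n\|_\infty\le C\|u_n'\|_\infty$ grow polynomially. So the expansion of $F$ converges uniformly, and such functions $F$ are dense in $C[0,1]$. ∎

**Proof of Lemma 2.** Suppose that $\Phi$ takes a negative value. By symmetry it does so in the triangle $T=\{0\le y\le x\le1\}$. Let $(x_0,b)$ be a zero of $\Phi$ in $T$ with least ordinate. Then $0<b<1$, and $\Phi>0$ on $T\cap\{y<b\}$.

For $0<\delta<b$ and $b\le a\le1-\delta$, let $R\subset T$ be the rectangle with vertices

$$N=(a,b),\quad A=(a+\delta,\,b-\delta),\quad S=(a-b+2\delta,\,0),\quad B=(a-b+\delta,\,\delta).$$

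Its sides are characteristics of (7), so

$$W(N)+W(S)-W(A)-W(B)=\frac12\iint_R(q(y)-q(x))W\,dx\,dy.$$

The integrand is nonnegative. To justify the identity at boundary vertices, apply it to slightly smaller rectangles and use monotone convergence. Since $W(S)=0$ and $W(A)\ge0$,

$$W(a,b)\ge W(B)+\frac12\iint_R(q(y)-q(x))W\,dx\,dy. \tag{10}$$

If $x_0<1$, take $a=x_0$ and $\delta$ small. The left side of (10) is zero and $W(B)>0$, a contradiction.

If $x_0=1$, take $a=1-\delta$ and let $\delta\to0$. The left side is $o(\delta)$, because $v(1-\delta)\to0$ and $\Phi(1-\delta,b)=O(\delta)$. The integrand has a positive lower bound on a small disc centred at $(1-\frac b2,\frac b2)$, and $R$ meets this disc in area at least $c\delta$. This again contradicts (10). ∎

**Proof of Theorem 1.** *Necessity.* By Proposition A1(i), every $|\varphi_n|$ attains its maximum at $x_*$. By (6), this excludes $0<x_*<1$. It also forces $\alpha\ge\frac12$ if $x_*=0$, and $\alpha\le\frac12$ if $x_*=1$.

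*Sufficiency.* For $\alpha=\frac12$ and $x_*=0$, formula (4) follows from

$$\frac{\sin n\pi x\,\sin n\pi y}{n}=\frac\pi2\int_{|x-y|}^{1-|1-x-y|}\sin n\pi z\,dz.$$

The case $x_*=1$ follows by the reflection $x\mapsto1-x$.

Now let $\alpha\ne\frac12$. For a real $F=\sum c_n\chi_n\in\mathcal P$, put $\Phi(x,y)=\sum c_n\chi_n(x)\chi_n(y)$. Then $\Phi(\cdot,x_*)=F$. The function $v_1(x)v_1(y)\Phi(x,y)$ is a linear combination of the products $v_n(x)v_n(y)$, so it satisfies (7) by (5).

If $\alpha>\frac12$ and $x_*=0$, then $q$ is strictly decreasing and Lemma 2 applies. If $|\alpha|<\frac12$ and $x_*=1$, then $q$ is strictly increasing, and Lemma 2 applies after reflecting both variables. In either case $F>0$ implies $\Phi\ge0$. Adding small constants shows that $F\ge0$ suffices.

Thus, for fixed $x$ and $y$, the map $F\mapsto\Phi(x,y)$ is a positive functional that sends $1$ to $1$. By Lemma 1(i) and the Riesz theorem it is given by a probability measure $\nu_{x,y}$. This is (4). ∎

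**Proof of Corollary 1.** By (6), the hypothesis says that $\sum h_n\varphi_n(x_*)^2<\infty$. Proposition A1(iv) gives (8) and shows that $K^{(\alpha)}\ge0$ exactly when $\phi\ge0$. If $x_*=0$, then $K^{(\alpha)}(x,0)=u_1(0)u_1(x)\phi(x)$. If $x_*=1$, then $\partial_yK^{(\alpha)}(x,1)=u_1'(1)u_1(x)\phi(x)$, and $u_1'(1)<0$. ∎

**Proof of Corollary 2.** The nonnegative elements of $\mathcal P$ are dense in the positive cone of $L^2(\mu)$. So (a) and (b) are equivalent by Proposition A1(ii) and (iii). The rest is the usual Lévy–Khintchine argument; compare [12].

Put $\beta_n=h_n^{-1/2}$ and $g_n=(1-\chi_n)/(x-x_*)^2$. Taylor expansion shows that $g_n$ is continuous at $x_*$. Its value there is $(\lambda_n^2-\lambda_1^2)/(4\alpha+4)$ if $x_*=0$, and $(\lambda_n^2-\lambda_1^2)/6$ if $x_*=1$.

The function $v_1^2\varphi_2'$ vanishes at both endpoints. Its derivative $(\lambda_1^2-\lambda_2^2)v_1v_2$ changes sign exactly once. Hence $\chi_2$ is strictly monotone. Since $\chi_2\le1$, it follows that $\min g_2>0$.

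Assume (b), and put $d\eta_t=t^{-1}(x-x_*)^2d\sigma_t$. Then

$$\int g_n\,d\eta_t=\frac{e^{-t\beta_1}-e^{-t\beta_n}}t\longrightarrow\beta_n-\beta_1\qquad(t\to0).$$

The case $n=2$ bounds the masses of the $\eta_t$. Any weak limit point satisfies (c).

Conversely, let $\eta$ be a finite positive measure that vanishes near $x_*$. Then $\int g_n\,d\eta=c_1-c_n$, where $c_n=\int\chi_n(x)(x-x_*)^{-2}d\eta$ is a positive multiplier. The exponential series shows that $\exp(-t\int g_n\,d\eta)$ is a positive multiplier. Every finite positive measure is a weak limit of measures that vanish near $x_*$, so (c) implies (a). ∎

**Proof of Theorem 2.** We show that the product of two values of an eigenfunction solves the wave equation in two space dimensions, whose fundamental solution is positive. The substitution below is a form of the classical parabolic coordinates [13]. Fundamental solutions were used to represent products of Lamé functions by Volkmer [14].

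By complex conjugation we may assume $m\ge0$. Write $\psi=\psi_{m,n}$, so that $\psi(z)=z^mg(|z|^2)$ on $\mathbb C$ with $g$ entire. A dot denotes the Euclidean inner product on $\mathbb C=\mathbb R^2$.

*Step 1: the wave equation.* On $\mathbb R\times\mathbb C$ define

$$U(t,w)=w^m\,g\Big(t+\sqrt{t^2-|w|^2}\Big)\,g\Big(t-\sqrt{t^2-|w|^2}\Big).$$

The expression is even in the square root, so $U$ is real-analytic everywhere. Moreover,

$$\psi(x)\psi(y)=U(t,w)\quad\text{for}\quad t=\frac{|x|^2+|y|^2}2,\quad w=xy. \tag{11}$$

The map $x\mapsto xy$ is linear and conformal with factor $|y|$, and it sends the vector $\nabla_xt=x$ to $w$. The chain rule gives

$$\Delta_x[\psi(x)\psi(y)]=|x|^2U_{tt}+2U_t+2\,w\cdot\nabla_wU_t+|y|^2\Delta_wU.$$

The same formula holds with $x$ and $y$ exchanged. The two left sides agree because $\psi$ is an eigenfunction. Subtraction gives

$$(|x|^2-|y|^2)\,\Box U=0,\qquad \Box=\partial_t^2-\Delta_w.$$

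Every point of the cone $\Gamma=\{t>|w|\}$ arises from a pair with $|x|\ne|y|$. Hence $\Box U=0$ in $\Gamma$.

*Step 2: the Cauchy data.* Let $p(w)=(1+|w|^2)/2$, so that $\nabla p=w$. In (11), take $x$ real, and evaluate the identity and its $x$-derivative at $x=1$. This gives

$$U=0,\qquad U_t+\nabla p\cdot\nabla_wU=-\psi(w)\qquad\text{on }t=p(w). \tag{12}$$

Let $W=U$ where $|w|<1$ and $t<p(w)$, and let $W=0$ elsewhere. At a point of $\Gamma$ with $|w|=1$ we have $t>1=p(w)$, so $W$ vanishes nearby. Thus the cutoff at $|w|=1$ contributes nothing to $\Box W$ in $\Gamma$. By (12), in the sense of distributions on $\Gamma$,

$$\Box W=-\mathbf 1_{\mathbb D}(w)\,(U_t+\nabla p\cdot\nabla_wU)\,\delta(p(w)-t)=\mathbf 1_{\mathbb D}(w)\,\psi(w)\,\delta(p(w)-t). \tag{13}$$

*Step 3: the representation.* The forward fundamental solution of $\Box$ is

$$E(t,w)=\frac{\mathbf 1_\Gamma(t,w)}{2\pi\sqrt{t^2-|w|^2}}.$$

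Let $\zeta\in C_c^\infty(\Gamma)$. The smooth function $E*\zeta$ is supported in $\operatorname{supp}\zeta+\overline\Gamma$. The part of this set in $\{t\le2\}$ is a compact subset of $\Gamma$, and $W=0$ for $t\ge1$. We may therefore test (13) against $E*\zeta$, which gives

$$\int W\zeta=\int W\,\Box(E*\zeta)=\int_{\mathbb D}\psi(z)\,(E*\zeta)(p(z),z)\,dA(z).$$

By Fubini's theorem,

$$U(t,w)=\int_{\mathbb D}\psi(z)\,E(p(z)-t,\,z-w)\,dA(z) \tag{14}$$

for almost every point of $\Sigma=\{(t,w):|w|<1,\ |w|\le t<p(w)\}$.

*Step 4: continuity.* Fix $(t,w)\in\Sigma$. Write $z=w+s\xi$ with $s\ge0$ and $|\xi|=1$, and put $b=1-w\cdot\xi$. Then

$$p(z)-t-s=\tfrac12(s_--s)(s_+-s),\qquad s_\pm=b\pm\sqrt{b^2-2(p(w)-t)}.$$

Since $b\ge1-|w|>0$ and $0<2(p(w)-t)\le(1-|w|)^2$, the roots are real and satisfy $0<s_-\le s_+\le4$. They depend continuously on $(t,w,\xi)$.

Let the ray leave $\mathbb D$ at $s=s_1$. There $p(z)-t-s=1-t-s_1\le1-|w|-s_1\le0$, so $s_-\le s_1\le s_+$. The integral in (14) therefore extends over $0<s<s_-$. On this range,

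$$|\psi(z)|\le C(s_1-s)\le C(s_+-s),\qquad p(z)-t+s\ge2s.$$

Hence $s\,|\psi(z)|\,E(p(z)-t,z-w)\le C(s_--s)^{-1/2}$. After the substitution $s=\vartheta s_-$, the integrand is continuous in $(t,w)$ and bounded by $C(1-\vartheta)^{-1/2}$ for $0<\vartheta<1$. By dominated convergence, the right side of (14) is continuous on $\Sigma$. The interior of $\Sigma$ is dense in $\Sigma$, so (14) holds on all of $\Sigma$.

*Step 5: conclusion.* For $x,y\in\mathbb D$, the point $(t,w)$ in (11) lies in $\Sigma$, because

$$p(w)-t=\tfrac12(1-|x|^2)(1-|y|^2)>0.$$

At this point (14) is exactly (9). Dividing by $\psi_{0,1}(x)\psi_{0,1}(y)$ gives (4) with

$$d\nu_{x,y}(z)=\frac{\psi_{0,1}(z)}{\pi\,\psi_{0,1}(x)\psi_{0,1}(y)}\,\frac{\mathbf 1_{D(x,y)}(z)\,dA(z)}{\sqrt{(1+|z|^2-|x|^2-|y|^2)^2-4|z-xy|^2}}.$$

The case $(m,n)=(0,1)$ of (9) shows that this measure has mass one. If $|x|=1$ or $|y|=1$, then $\chi_{m,n}(x)\chi_{m,n}(y)=\chi_{m,n}(xy)$, and we take $\nu_{x,y}=\delta_{xy}$. ∎

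**Proof of Corollary 3.** Part (i) is Proposition A1(iii). For (ii), note that $\varphi_{m,n}(1)=\lambda_{m,n}/\lambda_{0,1}$ and $\overline{\chi_{m,n}(y)}=\chi_{m,n}(\bar y)$. So Proposition A1(iv) applies. By the formula given there, the inward normal derivative is a positive multiple of $u_{0,1}(x)\phi(x)$. ∎

**Proof of Theorem 3.** Theorem 2 gives sufficiency. Suppose that a basis has a positive convolution with unit $x_*$. Let $V=\mathbb R^d$ if $x_*\in\Omega$. Otherwise let $V$ be the tangent space of $\partial\Omega$ at $x_*$.

*Step 1: a group of homeomorphisms.* For $\xi\in V$, choose a smooth curve $c$ in $X$ with $c(0)=x_*$ and $c'(0)=\xi$. The operator $\tau_{c(1/k)}^k$ shows that $(\chi_n(c(1/k))^k)_n$ is a positive multiplier. Letting $k\to\infty$, we see that

$$S_\xi\chi_n=\exp\big(\partial_\xi\chi_n(x_*)\big)\,\chi_n$$

defines a positive operator with $S_\xi1=1$. It extends to $C(X)$ by Lemma 1(i), and $S_{\xi+\xi'}=S_\xi S_{\xi'}$.

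Both $S_\xi$ and its inverse $S_{-\xi}$ are contractions, so $S_\xi$ is a surjective isometry. By the Banach–Stone theorem, $S_\xi F=F\circ g_\xi$ for a homeomorphism $g_\xi$ of $X$. Invariance of domain gives $g_\xi(\Omega)=\Omega$.

*Step 2: the homeomorphisms are rigid motions.* The eigenvalues of $S_\xi$ have modulus one, so $S_\xi$ preserves $\mathcal S$. The operator $L=\Delta+2\nabla\log u_1\cdot\nabla$ satisfies $L\chi_n=(\lambda_1^2-\lambda_n^2)\chi_n$. By Lemma 1(ii), for $F\in C_c^\infty(\Omega)$ the function $F\circ g_\xi$ is smooth and

$$L(F\circ g_\xi)=(LF)\circ g_\xi.$$

In particular $g_\xi$ is smooth in $\Omega$. For real $F$, the identity $L(F^2)-2FLF=2|\nabla F|^2$ now gives $|\nabla(F\circ g_\xi)|=|\nabla F|\circ g_\xi$. Thus the derivative of $g_\xi$ is orthogonal at every point. Since $\Omega$ is connected, $g_\xi$ is a rigid motion. It fixes the centroid of $\Omega$, which we take as the origin.

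*Step 3: counting dimensions.* The map $\xi\mapsto S_\xi F$ is continuous for $F\in\mathcal P$, and hence for all $F\in C(X)$. So $\xi\mapsto g_\xi$ is a continuous homomorphism from $V$ to $O(d)$. Therefore $g_\xi=\exp A_\xi$, where the $A_\xi$ are commuting skew-symmetric matrices that depend linearly on $\xi$.

If $A_\xi=0$, then $S_{t\xi}$ is the identity for all $t$, so $\partial_\xi\chi_n(x_*)=0$ for all $n$. Then $\partial_\xi F(x_*)=0$ for all $F\in\mathcal S$, and Lemma 1(ii) forces $\xi=0$. Differentiated expansions are used in a similar way for the Neumann problem in [8].

A commutative subspace of $\mathfrak{so}(d)$ has dimension at most $d/2$. Hence

$$d-1\le\dim V\le d/2.$$

It follows that $d=2$, that $x_*\in\partial\Omega$, and that $\Omega$ is invariant under all rotations. So $\Omega$ is a disc or an annulus. Each $\chi_n$ is an eigenvector of all rotations, so it has a single angular frequency. The radial eigenvalues for each frequency are simple. The basis is therefore the one obtained by separation of variables, up to order and constant factors.

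*Step 4: excluding the annulus.* Suppose that $\Omega$ is an annulus, and rotate it so that $x_*>0$. Let $s\in[0,\ell]$ be the distance from the boundary circle through $x_*$, and let $r(s)$ be the corresponding radius. Let $v_{m,n}$ be the Dirichlet eigenfunctions on $[0,\ell]$ of

$$-\frac{d^2}{ds^2}+q_m(s),\qquad q_m(s)=\frac{m^2-\frac14}{r(s)^2},$$

normalized by $v_{m,n}'(0)=1$. Then $\chi_{m,n}=e^{im\theta}v_{m,n}/v_{0,1}$.

Fix a nonzero $f_0\in C_c^\infty(0,1)$ with $0\le f_0\le1$. For small $b>0$ put $f(s)=f_0((\ell-s)/b)$. For $m=0,1$, expand $f=\sum_nc_{m,n}v_{m,n}$ and set

$$W_m(s,t)=\sum_nc_{m,n}v_{m,n}(s)v_{m,n}(t).$$

The coefficients decay rapidly, so $W_m$ is smooth on $[0,\ell]^2$. The function $F_m=e^{im\theta}f/v_{0,1}$ is the uniformly convergent sum $\sum_nc_{m,n}\chi_{m,n}$. By (4),

$$W_m(s,t)=v_{0,1}(s)v_{0,1}(t)\int F_m\,d\nu_{r(s),r(t)}.$$

Since $|F_1|=F_0$, we get $|W_1|\le W_0$. Both functions vanish at $s=\ell$, so

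$$|\partial_sW_1(\ell,b)|\le|\partial_sW_0(\ell,b)|. \tag{15}$$

We now compute both sides as $b\to0$. The function $W_m$ vanishes at $s=0$ and $s=\ell$, and it solves

$$(\partial_t^2-\partial_s^2)W_m=(q_m(t)-q_m(s))W_m,\qquad W_m(s,0)=0,\quad\partial_tW_m(s,0)=f(s).$$

Let $Z(s,t)=\frac12\int_{s-t}^{s+t}\tilde f$, where $\tilde f$ is the odd $2\ell$-periodic extension of $f$. On $0\le t\le b$ we have $|Z|\le b$, and Duhamel's formula gives $\sup|W_m-Z|\le Cb^2\sup|W_m|$. Hence $W_m=Z+O(b^3)$ there.

On the characteristic $s=\ell-b+t$, $0\le t\le b$,

$$Z=\frac b2\int_{|1-2t/b|}^1f_0(y)\,dy,\qquad\text{so}\qquad\int_0^bZ\,dt=\frac{b^2}2\int_0^1yf_0(y)\,dy.$$

Along this line, $(\partial_t-\partial_s)W_m$ starts at $f(\ell-b)=0$ and ends at $-\partial_sW_m(\ell,b)$. Its derivative along the line is $(q_m(t)-q_m(s))W_m$. Integration gives

$$-\partial_sW_m(\ell,b)=(m^2-\tfrac14)\,\kappa\,b^2+O(b^3),\qquad\kappa=\frac{r(0)^{-2}-r(\ell)^{-2}}2\int_0^1yf_0(y)\,dy\ne0.$$

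Divide (15) by $|\kappa|b^2$ and let $b\to0$. The result is $\frac34\le\frac14$, a contradiction. So $\Omega$ is a disc. ∎

## 6. Further Discussions

For $\alpha=d/2-1$, the Fourier–Bessel system consists of the radial Dirichlet eigenfunctions of the unit ball in $\mathbb R^d$. By Theorem 1, the unit of the radial convolution must lie at the centre when $d\ge4$ and on the boundary when $d=2$. Both positions are possible when $d=3$. By Theorem 3, the full Dirichlet system of the ball has a positive convolution only when $d=2$.

The Dirichlet heat semigroup preserves nonnegativity, so $e^{-t(\lambda_{m,n}^2-\lambda_{0,1}^2)}$ is a positive multiplier on the disc. By Corollary 3, it comes from a convolution semigroup of probability measures. Thus Brownian motion conditioned to stay in the disc forever is a Lévy process for the convolution of Theorem 2. This is the kind of representation sought in [7,8], here with one convolution for all angular frequencies.

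Some smoothness is needed in Theorem 3. The sine basis of an interval has a positive convolution, by the case $\alpha=\frac12$ of Theorem 1. Taking products gives one on every rectangular box, with the unit at a corner. We have not classified domains with corners.

## Appendix A

The following facts are standard in the theory of hypergroups [6,12]. We include the short proof.

**Proposition A1.** *Suppose that $\{u_n\}$ has a positive convolution with unit $x_*$.*

(i) *$|\chi_n|\le1$ on $X$. The measures $\nu_{x,y}$ are unique and weakly continuous in $(x,y)$. The rule $\delta_x*\delta_y=\nu_{x,y}$ defines a commutative and associative product of measures with unit $\delta_{x_*}$.*

(ii) *Each $\tau_x$ is a positive contraction on $C(X)$ and on $L^p(\mu)$ for $1\le p<\infty$.*

(iii) *A sequence $(c_n)$ is a positive multiplier if and only if $c_n=\int\chi_n\,d\sigma$ for a finite positive measure $\sigma$. The corresponding operator is $\tau_\sigma$.*

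(iv) *Suppose that $\overline{\chi_n(y)}=\chi_n(\bar y)$, as on the disc or, with $\bar y=y$, on the interval. Let $h_n>0$ and $\sum h_n|\varphi_n(x_*)|^2<\infty$, and put $\phi=\sum h_n|\varphi_n(x_*)|^2\chi_n$. Then*

$$\sum h_nu_n(x)\overline{u_n(y)}=u_1(x)u_1(y)\,\tau_x\phi(\bar y).$$

*This kernel is nonnegative if and only if $\phi\ge0$.*

**Proof.** (i) Taking $x=y$ in (4) gives $\|\chi_n\|_\infty^2\le\|\chi_n\|_\infty$. By Lemma 1(i), the other claims need only be tested on the $\chi_n$, where they follow from (4).

(ii) The claim for $C(X)$ follows from (i). Since $\tau_x\chi_n=\chi_n(x)\chi_n$, we have $\int\tau_xF\,d\mu=\int F\,d\mu$ on $\mathcal P$, and hence on $C(X)$. Now use Jensen's inequality $|\tau_xF|^p\le\tau_x|F|^p$.

(iii) If the multiplier operator $M$ is positive, then $F\mapsto MF(x_*)$ is a positive functional on $\mathcal P$. It is given by a measure $\sigma$, and $c_n=\int\chi_n\,d\sigma$. Conversely, $\tau_\sigma$ is positive and has these eigenvalues.

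(iv) The series for $\phi$ converges uniformly by (i), so the identity follows from (4) term by term. If $\phi\ge0$, the kernel is nonnegative. If the kernel is nonnegative, then $\tau_x\phi(\bar y)\ge0$ wherever $u_1(x)u_1(y)>0$. By continuity this holds everywhere, and $\bar y=x_*$ gives $\phi(x)\ge0$. ∎
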